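# The structure of box-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-space is a partially ordered probability space whose intervals of positive measure are all isomorphic up to scale. We show that every box-space of finite dimension is represented by random intervals in an ordered analytic manifold, on whose comparable pairs a finite-dimensional Lie algebra acts transitively. If the space is thin, meaning that these intervals are single points, its dimension is an integer. Thin box-spaces of dimension at most four are equivalent to products of Minkowski intervals.

## 1. Introduction

Following Bollobás and Brightwell [4], we call a probability space $(X,\mu)$ with a partial order $\le$ a *box-space* if (i) it has a least element $0$ and a greatest element $1\neq0$, (ii) all intervals $[x,y]$ are measurable, and (iii) each interval of positive measure is the image of $X$ under a bimeasurable order isomorphism that multiplies $\mu$ by a constant. The *dimension* $d$ is defined by
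$$2^{-d}=\sup_x\min\{\mu[0,x],\mu[x,1]\}.$$
Thus $d<\infty$ means only that $[0,x]$ and $[x,1]$ both have positive measure for some $x$. No topology is given, and the order need not be jointly measurable. We write $L_x=[0,x]$ and $U_x=[x,1]$.

Two limit theorems are known for such spaces. The longest chain in a sample of size $N$ grows like a constant times $N^{1/d}$ [4], a fact used in the theory of causal sets [5]. Gnedin [10] observed that box-spaces are regenerative, so that their chain records generate a stick-breaking partition, and obtained a central limit theorem for the number of records under a moment condition.

Familiar examples are the cubes, the intervals $M_k$ of $k$-dimensional Minkowski space, and more generally the order intervals of homogeneous convex cones, all with Lebesgue measure. Here $M_1=[0,1]$, and $M_2$ is a square. Non-integer dimensions also occur [5]. A simple instance, for which we claim no novelty, is the *interval order* of dimension $d>1$. Its points are the segments $[a,b]\subset[0,1]$, with density proportional to $(b-a)^{d-2}$, and one segment precedes another if it lies to the left of it.

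We ask how many other box-spaces there are. The axioms might seem to allow fractal examples. We show that they force a Lie structure, and that replacing points by intervals is the only source of non-integer dimension.

**Definition 1.** A *model* $(Z,\ll,\nu,\mathfrak g)$ consists of the following.

1. A connected real-analytic manifold $Z$ with an open strict partial order $\ll$. The pairs $z\ll w$ form a connected set, and the open intervals $]z,w[$ are relatively compact and cover $Z$. The closure of $\ll$ is denoted by $\preceq$.
2. A probability measure $\nu$ on the pairs $a\preceq b$, giving positive mass to $\langle z,w\rangle=\{(a,b):z\ll a\preceq b\ll w\}$ whenever $z\ll w$.
3. A finite-dimensional Lie algebra $\mathfrak g$ of analytic vector fields on $Z$. Their local flows preserve $\ll$ and multiply $\nu$ by constants, and they span the tangent space of $Z\times Z$ at every pair $z\ll w$.

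The model *represents* $X$ if there is a measurable map $x\mapsto(a(x),b(x))$ with law $\nu$ such that, for almost every $x$,
$$x\le y\iff b(x)\ll a(y)\qquad\text{for almost every }y.$$
Spaces represented by the same model are called *equivalent*.

When the orders are jointly measurable, samples from equivalent spaces induce the same random partial order.

**Theorem 2.** *Every box-space of finite dimension is represented by a model. Conversely, let $z\ll w$ in a model. Order $\langle z,w\rangle$ by putting $(a,b)<(a',b')$ if $b\ll a'$, normalise $\nu$, and adjoin a least and a greatest element. The result is a box-space of finite dimension.*

Call $X$ *thin* if $\mu(L_x)=\inf\{\mu(L_y):\mu[x,y]>0\}$ for almost every $x$. This says that the distribution function of the order is almost everywhere continuous from above.

**Theorem 3.** *Let $d<\infty$. The model constructed for Theorem 2 determines an integer $Q$ with $\dim Z\le Q\le d$, and one of the following holds:*

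- *$d=Q$, the space $X$ is thin, and $a=b$ almost surely;*
- *$d>Q$, the space $X$ is not thin, and $a\ne b$ almost surely.*

*In particular, a thin box-space of finite dimension has integer dimension.*

**Theorem 4.** *If $Q=\dim Z$, which is always so for $d<4$, then $X$ is represented by a model in which $Z$ is an order interval of a homogeneous convex cone and $\mathfrak g$ consists of affine fields. Up to equivalence, the interval order is the only box-space of a given dimension $1<d<2$, and the thin box-spaces with $d\le4$ are*
$$[0,1]^k\ \ (1\le k\le4),\qquad M_3,\qquad M_3\times[0,1],\qquad M_4 .$$

Section 9 gives a thin example with $d=5$ and $\dim Z=4$. We do not list the models in general, and we do not treat $d=\infty$.

The nearest results we know concern spaces that already carry a geometry. Berestovskii [3] and Le Donne [15] characterise homogeneous length spaces, and Beden [2] gives a Lorentzian counterpart on Lie groups. Local Lie groups are extracted from pseudogroups in [1, 13, 14], assuming respectively quasi-analyticity, curvature bounds or a manifold. Here neither a space nor a group is given, and the isomorphisms in (iii) need not be compatible or extend beyond their intervals.

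We first turn the intervals into a finite-dimensional metric space, in the spirit of the neighbourhood metric of a graphon [16]. A dimension argument adapted from Gleason and Palais [9] then shows that this space is locally homogeneous. After proving unique continuation we obtain a local group, to which the solution of Hilbert's fifth problem [6, 12] applies.

## 2. Boxes

Let $d<\infty$ from now on. Points are null, since otherwise $[x,x]$ would be a copy of $X$. Hence $d\ge1$. Put $\tau(x,y)=\mu[x,y]^{1/d}$. Then
$$\tau(x,z)+\tau(z,y)\le\tau(x,y)\qquad(x\le z\le y).\tag{1}$$
Moreover, if $\tau(x,y)>0$, there are *nearly uniform* chains $x=x_0\le\dots\le x_N=y$ of any length, for which $\tau(x_i,x_j)$ is as close as we wish to $(j-i)\tau(x,y)/N$.

We recall the argument of [4]. Let $v_N$ be the supremum, over $N$-step chains from $0$ to $1$, of the least measure of a step. Subdividing and grouping steps gives $v_{MN}=v_Mv_N$. Since $v_N$ is monotone, $v_N=N^{-d}$. If $\tau(0,z)>j/N$ and $\tau(z,1)>k/N$, there is a chain of $j+k$ steps of measure greater than $N^{-d}$, so $j+k<N$. Both assertions follow.

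Sets will be identified modulo null sets and metrised by $\mu(A\triangle B)$. Two sets *meet* if their intersection has positive measure. Let $\mathcal U$ and $\mathcal L$ consist of the non-null limits of the sets $U_x$ and $L_x$, respectively. Each statement below has a dual, obtained by reversing the order.

Write $U'\Subset U$ if $U'$ is contained in all members of $\mathcal U$ close enough to $U$. Then
$$U\text{ meets }L_z\ \Longrightarrow\ U_z\Subset U,\tag{2}$$
because each $U_x$ near $U$ meets $L_z$, which forces $x\le z$.

For $0<\varepsilon<\mu(U)$, call $z$ an *$\varepsilon$-tip* of $U$ if
$$\mu(U\setminus U_z)\le\varepsilon,\qquad \mu(U\cap L_z)\ge\eta(\varepsilon):=(\varepsilon/2d)^d .$$
To find one, take $U_x$ very close to $U$ and choose $z$ on a nearly uniform chain from $x$ to $1$, with $\tau(x,z)$ close to $2\varepsilon/(3d)$. Then $\mu(U_x\setminus U_z)\le3\varepsilon/4$ and $\mu[x,z]\ge(7\varepsilon/12d)^d$.

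**Lemma 5.**

(a) *The space $\mathcal U\cup\{\varnothing\}$ is compact, of topological dimension at most $d$.*

(b) *If $\mu(U\cap L)>\varepsilon$ and $\mu((U\cap L)\setminus U')<\eta(\varepsilon)$, then $\mu(U\setminus U')\le\varepsilon$.*

(c) *Any $U\supset U'$ in $\mathcal U$ are joined by a monotone path in $\mathcal U$.*

(d) *Let $\lambda(U)$ be the essential intersection of all $L\in\mathcal L$ that meet $U$. If $z_k$ are $\varepsilon_k$-tips of $U$ with $\varepsilon_k\to0$, then $L_{z_k}\to\lambda(U)$. Moreover, $U\Subset U'$ if and only if $U'$ meets $\lambda(U)$.*

*Proof.* (a) Let $z,z'$ be $\varepsilon$-tips of $U,U'$. If $U\cap L_z$ meets $U'\cap L_{z'}$, then (2) gives $U_z\subset U'$ and $U_{z'}\subset U$, so $\mu(U\triangle U')\le2\varepsilon$. Hence a family with mutual distances greater than $2\varepsilon$ has $O(\varepsilon^{-d})$ members. The topological dimension is at most the box-counting dimension.

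(b) Let $z$ be an $\varepsilon$-tip of $U$. Since $U_z$ meets $L$, we have $L_z\subset L$. So $U'$ meets $L_z$, and $U_z\subset U'$.

(c) Let $z$ be an $\varepsilon$-tip of $U'$, put $\eta=\eta(\varepsilon)$, and take $x$ with $\mu(U\triangle U_x)<\eta/2$. Then $\mu(U'\cap[x,z])>\eta/2$. Choose $c>0$ with $dc^{1/d}<\eta/2$. On a sufficiently fine and accurate nearly uniform chain from $x$ to $z$, each $x_i$ satisfies
$$\mu[x_i,z]\ge c\qquad\text{or}\qquad\mu[x,x_i]>\mu[x,z]-\eta/2 .$$
In the first case (b) gives $\mu(U_{x_i}\setminus U_{x_{i+1}})\le\varepsilon$, since $\mu[x_i,z]-\mu[x_{i+1},z]$ is as small as we wish. In the second case $L_{x_i}$ meets $U'$, so $U_z\subset U_{x_i}\subset U'$.

Thus the $U_{x_i}$ decrease in steps of at most $\varepsilon$ from near $U$ to near $U'$. A Hausdorff limit of these chains as $\varepsilon\to0$ is a compact connected chain, on which $\mu$ is an isometry to a segment.

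(d) Each $L_{z_k}$ meets $U$. Each $L$ that meets $U$ eventually meets $U_{z_k}$, and so contains $L_{z_k}$. This proves the convergence.

If $U'$ meets $\lambda(U)$, then every $U''$ near $U'$ meets all the $L_{z_k}$. It therefore contains all the $U_{z_k}$, and so contains $U$. Conversely, if $U\Subset U'$, take a tip $z$ of $U'$ with $U\subset U_z$. Every $L$ that meets $U$ contains $L_z$. Hence $L_z\subset\lambda(U)$, and $U'$ meets $\lambda(U)$. ∎

A *box* is a non-null set $I=U\cap L$ with $U\in\mathcal U$ and $L\in\mathcal L$. By (b), the sets $I^\uparrow=U$ and $I^\downarrow=L$ are determined by $I$ and depend continuously on it. Also $I\subset J$ if and only if $I^\uparrow\subset J^\uparrow$ and $I^\downarrow\subset J^\downarrow$.

Let $\mathcal B$ be the space of boxes, and $\mathcal B(J)$ the set of boxes contained in $J$. We use the scale-invariant metric
$$\rho(I,J)=\mu(I\triangle J)/\mu(I\cup J).$$
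Write $I\Subset J$ if $I$ is contained in all boxes near $J$, or equivalently if $I^\uparrow\Subset J^\uparrow$ and $I^\downarrow\Subset J^\downarrow$. For fixed $I$ this is an open condition on $J$. It persists when $I$ decreases or $J$ increases. We record four facts.

- **(B1)** The sets $\{I:\mu(I)\ge c\}$, $c>0$, are compact and have dimension at most $2d$.
- **(B2)** Every box $J$ is a limit of intervals $[z,w]\Subset J$, obtained from tips. Hence $I\Subset J$ as soon as $I$ lies in all *sub-boxes* of $J$ near $J$.
- **(B3)** If $I\Subset J_1$ and $I\Subset J_2$, there is a box $J$ with $I\Subset J$, $J\Subset J_1$ and $J\Subset J_2$.
- **(B4)** Nested boxes are joined by a monotone path. By (B2), $\mathcal B$ is locally path connected.

For (B3), take a tip $z$ of $\lambda(I^\uparrow)$ such that $L_z$ meets both $J_i^\uparrow$. Then $I^\uparrow\Subset U_z\Subset J_i^\uparrow$ by (d) and (2). The lower sets are treated dually.

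## 3. Similarities

A map $g$ from a family of boxes into $\mathcal B$ is *similar*, with ratio $\chi(g)>0$, if
$$\mu\Big(\bigcap_i (gI_i)^\uparrow\cap(gJ_i)^\downarrow\Big)=\chi(g)\,\mu\Big(\bigcap_i I_i^\uparrow\cap J_i^\downarrow\Big)\tag{3}$$
for all finite nonempty families of pairs $I_i,J_i$ in its domain. Such a map is a $\rho$-isometry. It preserves inclusion of boxes, of their upper sets and of their lower sets, in both directions. So it also acts on these upper and lower sets.

For $0<r<1$ let $B(I,r)$ be the component of $I$ in the open $\rho$-ball of radius $r$, and put $B(I,0)=\{I\}$. Let $\mathcal D(I,r)$ be the union of the $\mathcal B(J)$ over $J\in B(I,r)$. An *$r$-similarity from $I$ to $I'$* is a similar map $g$ on $\mathcal D(I,r)$ such that
$$gI=I',\qquad gB(I,r)=B(I',r),\qquad g\mathcal B(J)=\mathcal B(gJ)\quad\text{for }J\in B(I,r).$$
These maps can be composed and inverted, and by (B2) they preserve $\Subset$. If $J\in B(I,r)$ and $s\le r-\rho(I,J)$, then $g$ restricts to an $s$-similarity from $J$ to $gJ$.

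Let $P_r(I)$ be the space of $r$-similarities starting at $I$, with pointwise convergence. Let $K_r(I)$ be the group of those that end at $I$.

**Lemma 6.** *The map $P_r(I)\to\mathcal B$, $g\mapsto gI$, is proper. It is open onto its image, and paths in the image lift with any prescribed starting point. For $I=X$ and $r=0$ it is onto.*

*Proof.* Let $g_kI\to I'$. By (B1) and the Arzelà–Ascoli theorem, a subsequence of $(g_k)$ converges to a similar map $g$. This map sends $B(I,r)$ into $B(I',r)$, and $\mathcal B(J)$ into $\mathcal B(gJ)$.

A path from $I'$ in $B(I',r)$ lies in $B(g_kI,r)$ for large $k$. Its preimages under $g_k$ subconverge to a path in $B(I,r)$, so $gB(I,r)=B(I',r)$. Similarly, a box $A\Subset gJ$ lies in $g_kJ$ for large $k$, and the boxes $g_k^{-1}A$ subconverge to a preimage of $A$ in $\mathcal B(J)$. The set $g\mathcal B(J)$ is closed, so it equals $\mathcal B(gJ)$ by (B2). This proves properness.

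Consequently $K_r(I)$ is a compact metrisable group, and our map is the orbit map of its free action on $P_r(I)$. In particular it is open onto its image. Write $K_r(I)$ as the inverse limit of a sequence of Lie groups. A free action of a compact Lie group on a metrisable space is a locally trivial bundle [8]. So a path can be lifted one stage at a time, and the lifts define a path in $P_r(I)$.

Finally, by (B2) an isomorphism as in (iii) induces a $0$-similarity from $X$ to $[x,y]$. The image of $P_0(X)$ is thus dense, and it is closed. ∎

## 4. Local homogeneity

So far, similarities act only inside boxes. The next lemma lets us extend them a little.

**Lemma 7.** *There are a compact set $E\subset P_0(X)$ and $r_0>0$ such that any boxes $I,I'$ at distance less than $r_0$ from $X$ satisfy $eI=e'I'$ for some $e,e'\in E$.*

*Proof.* Call a continuous map $\phi:[0,1]^k\to P_0(X)$ a *$k$-cube* if, under $q\mapsto\phi(q)X$, any two opposite faces have disjoint images.

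In a compact metric space of dimension less than $k$, any $k$ pairs of disjoint closed sets admit partitions with empty intersection. The pairs of opposite faces of $[0,1]^k$ admit none [7, §§1.7–1.8]. Hence $k\le2d$, and we may choose a cube $\phi$ with $k$ maximal. Let $E$ be its image, and let $2r_0$ be less than the distances between the images of opposite faces.

By (B4), $I$ and $I'$ are joined through $X$ by a path $I_t$ that stays within $r_0$ of $X$. Lift it to $h_t\in P_0(X)$ and consider $(q,t)\mapsto\phi(q)h_t$. Since
$$\rho(\phi(q)I_t,\phi(q)X)=\rho(I_t,X)<r_0,$$
the first $k$ pairs of opposite faces have disjoint images. By maximality, the last pair does not. ∎

**Proposition 8.** *Let $O\Subset X$ and $\rho(O,X)<r_0$.*

(a) *If $O\Subset O'$, then $\mathcal B(O')$ is a neighbourhood of $O$.*

(b) *There is $0<R<1/2$ such that every box $I$ with $\rho(O,I)<R$ is the target of an $R$-similarity from $O$.*

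*Proof.* Let $I_k\to O$ and $O\Subset O'$. Choose $e_k,e_k'\in E$ with $e_kO=e'_kI_k$. Along a subsequence $e_k\to e$ and $e_k'\to e'$, so $eO=e'O$. By (B3) there are boxes $A,A'$ with
$$eO\Subset A\Subset A',\qquad A'\Subset eX,\qquad A'\Subset e'O'.$$
Put $O^+=e^{-1}A$, so that $O\Subset O^+\Subset e^{-1}A'$.

For large $k$ the box $A'$ lies in both $e_kX$ and $e_k'O'$. Since $e_k^{-1}A'\to e^{-1}A'$, eventually $O^+\subset e_k^{-1}A'$. Therefore
$$e_kO^+\subset A'\subset e_k'O'.$$
So $g_k=(e_k')^{-1}e_k$ is a $0$-similarity from $O^+$ to a sub-box of $O'$, and $g_kO=I_k$. In particular $I_k\subset O'$. As the sequence was arbitrary, (a) follows.

The boxes $g_kO^+$ converge to $J=(e')^{-1}A$, and $O\Subset J$. Choose $J'$ with $O\Subset J'\Subset J$. By (a), both $\mathcal B(O^+)$ and $\mathcal B(J')$ contain a $\rho$-ball about $O$, of radius $2r$ say. For large $k$ the range of $g_k$ contains $\mathcal B(J')$, so $g_k$ restricts to an $r$-similarity from $O$ to $I_k$.

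If (b) failed, there would be boxes $I_k\to O$ that are not targets of $(1/k)$-similarities from $O$. This contradicts what we have just shown. ∎

Fix such an $O$, which by (B2) we take to be an interval of $X$. Write $P_r=P_r(O)$ and $K_r=K_r(O)$.

**Lemma 9.** *Let $h_t$, $0\le t\le1$, be a path in $P_s(A)$. Let $g$ be a similar map that restricts, for every $t$, to an element of $K_s(h_tA)$. Put $\gamma_t=h_t^{-1}gh_t$. If a closed normal subgroup $N$ of $K_s(A)$ contains $\gamma_0$, it contains every $\gamma_t$.*

*Proof.* For $I\in\mathcal D(A,s)$ and $j\ge1$,
$$\rho(\gamma_t^jI,\gamma_u^jI)\le\rho(g^jh_tI,g^jh_uI)+\rho(h_u\gamma_u^jI,h_t\gamma_u^jI)\le2\sup_{k\in K_s(A)}\rho(h_tkI,h_ukI).$$
Thus $\gamma_t^j\to\gamma_u^j$ as $t\to u$, uniformly in $j$.

Let $\pi$ be a finite-dimensional unitary representation of $K_s(A)/N$. The set $\{t:\pi(\gamma_t)=1\}$ is closed. It is also open, because a unitary matrix with all its powers close to $1$ equals $1$. The Peter–Weyl theorem completes the proof. ∎

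**Proposition 10.** *Let $0<r\le R$. If $g\in P_r$ fixes every box in a nonempty open subset of $B(O,r)$, then $g$ is the identity.*

*Proof.* Let $I_t$ be a path in $B(O,r)$ that starts in the given open set. Choose $s>0$ so small that $g$ fixes $B(I_0,s)$ pointwise and $s+\rho(O,I_t)\le r$ for all $t$. Lift the path to $P_s$, and let $N\subset K_s$ be the pointwise stabiliser of $B(O,s)$.

Cut the path at times $t_i$ so that each piece lies in $B(I_{t_i},s)$. If $g$ fixes this ball pointwise, it fixes every box on the piece. By Lemma 9 it then fixes $B(I_{t_{i+1}},s)$ pointwise. Hence $g$ fixes all of $B(O,r)$.

Now let $I\subset J\in B(O,r)$. For some $\varepsilon>0$, $g$ fixes all sub-boxes of $J$ within $\varepsilon$ of $J$. Lift a monotone path from $J$ to $I$ to $P_0(X)$. Repeat the induction with $s=0$, taking for $N\subset K_0(X)$ the subgroup that fixes all boxes within $\varepsilon$ of $X$. It gives $gI=I$. ∎

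In particular the restriction maps $P_r\to P_s$, $0<s<r\le R$, are injective. Being proper, they are embeddings, and we regard them as inclusions.

## 5. The local Lie group

A superscript $\circ$ denotes the identity component of a group.

**Lemma 11.** *There are radii $0<r_1<r_2\le R$ with $K_{r_1}^\circ=K_{r_2}^\circ$.*

*Proof.* The argument is classical in the theory of transformation groups [17]. Put $K=K_{R/2}$, and choose closed normal subgroups $N_j\downarrow\{1\}$ such that each $K/N_j$ is a Lie group.

Let $\Gamma$ be the stabiliser of a box $I\in B(O,R/2)$. The orbit $K/\Gamma$ is the inverse limit of the manifolds $K/N_j\Gamma$, and the bonding maps are fibre bundles. A cell in one of these manifolds lifts to the orbit, so their dimensions are at most $2d$. From some $j$ on, the bonding maps are therefore finite coverings. Then $N_jI$ is totally disconnected, and $N_j^\circ$ fixes $I$.

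By Baire's theorem some $N_j^\circ$ fixes an open set of boxes. It is trivial by Proposition 10, so this $N_j$ is totally disconnected.

Let $H\subset H'$ be closed connected subgroups of $K$ with the same image in $K/N_j$. Then $H'/H$ is connected and is a coset space of $H'\cap N_j$, so $H=H'$. The groups $K_r^\circ$, $R/2\le r\le R$, form a chain whose images in $K/N_j$ are connected Lie groups. These images have only finitely many possible dimensions, so two of the groups coincide. ∎

Choose $\theta>0$ with $r_1+2\theta<r_2$, and put
$$G=\{g\in P_{r_2}:gO\in B(O,\theta)\}.$$
For $g,h\in G$, the maps $gh$ and $g^{-1}$ are defined at least as elements of $P_{r_1}$. We claim that they belong to $P_{r_2}$.

By Lemma 6, $g$ and $h$ are the ends of paths $g_t,h_t$ in $G$ that start in $K_{r_2}$. Then $g_th_t$ is a path in $P_{r_1}$ starting in $K_{r_2}$, and $\rho(O,g_th_tO)<R$. Lift $g_th_tO$ to a path $f_t\in P_{r_2}$ with the same starting point. The path $f_t^{-1}g_th_t$ starts at $1$ and lies in $K_{r_1}$. So it lies in $K_{r_1}^\circ\subset K_{r_2}$, which proves the claim for $gh$. The path $g_t^{-1}$ is handled in the same way.

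Thus a neighbourhood of $1$ in $G$ is a locally compact local group, and we replace $G$ by it. The identity $g(hI)=(gh)I$ holds for $I\in\mathcal D(O,r_1)$.

**Lemma 12.** *Let $\mathcal W$ be a small compact neighbourhood of $1$ in $G$.*

(a) *Every box $I\subset O$ has the form $h_1(h_2(\cdots h_mO))$ with $h_i\in\mathcal W$ and $h_iO\subset O$. The number $m$ depends only on $\mathcal W$ and on a lower bound for $\mu(I)$.*

(b) *If $I_k\to I$ in $\mathcal B(O)$, then $I_k=g_kI$ for large $k$, with $g_k\to1$ in $G$.*

*Proof.* (a) By Lemma 6 and Proposition 8, $\mathcal WO$ contains all boxes within some $\varepsilon$ of $O$. Cut a monotone path from $O$ to $I$ into $m$ steps of $\rho$-length less than $\varepsilon$. Having reached one box by $h_1\cdots h_j$, pull the next box back by this similarity. The result is a sub-box of $O$ within $\varepsilon$ of $O$, and so has the form $h_{j+1}O$.

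(b) It suffices to treat a subsequence. Write $I_k=h_{k,1}\cdots h_{k,m}O$ with $m$ fixed and $h_{k,i}\to h_i$. Put $A=h_2\cdots h_mO$. By induction on $m$, we have $h_{k,2}\cdots h_{k,m}O=g_k'A$ with $g_k'\to1$. Then $g_k=h_{k,1}g_k'h_1^{-1}$ has the required properties. ∎

**Proposition 13.** *Near the identity, $G$ is a local Lie group.*

*Proof.* Some restriction of a locally compact local group has a compact normal subgroup $N$ whose quotient is a local Lie group ([6, §4] and [12]). We show that $N$ is trivial.

Take $\mathcal W$ in Lemma 12 to normalise $N$. For $f\in N$, $h\in\mathcal W$ and $A\subset O$,
$$\rho(fhA,hA)=\rho((h^{-1}fh)A,A).$$
Applying this to the factors in Lemma 12(a) gives $\rho(fI,I)=\rho(f'O,O)<1$ for some $f'\in N$. So $fI$ meets $I$ for *every* box $I\subset O$.

Suppose that $J\subset O$ and $J\not\subset fJ$, say $J^\uparrow\not\subset(fJ)^\uparrow$. Take a tip $z$ of $J^\uparrow$ with $U_z\not\subset(fJ)^\uparrow$ and $L_z\subset J^\downarrow$. By (2), the box $I=J^\uparrow\cap L_z\subset J$ does not meet $fJ$. But $fI\subset fJ$, a contradiction.

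Hence $J\subset fJ$. Since $N$ is compact, $\chi(f)=1$, and so $fJ=J$. By Proposition 8(a), applied to a box $O_1\Subset O$ close to $O$, the set $\mathcal B(O)$ has interior points near $O$. Proposition 10 now gives $f=1$. ∎

## 6. The representation

*Proof of Theorem 2.* Since $X$ is isomorphic to the interval $O$, it is enough to represent $O$. Put
$$Z^+=\{U\in\mathcal U:\ U\Subset O^\uparrow,\ U\text{ meets }O^\downarrow\},$$
and define $Z^-\subset\mathcal L$ dually.

*The manifold.* If $I\Subset O$ and $g$ is near $1$, then $I\Subset g^{-1}O$, and so $gI\Subset O$. Thus $G$ acts locally on $\{I:I\Subset O\}$, on $Z^+$ and on $Z^-$. By Lemma 12(b), its orbit maps on all three spaces are open. Each space is therefore locally a coset space of $G$, and so an analytic manifold with an analytic action.

By Lemma 5(d) and (2), $\lambda$ maps $Z^+$ into $Z^-$. It commutes with elements $g$ near $1$. Indeed, for tips $z_k$ of $U$ the sets $gL_{z_k}$ meet $gU$, so $g\lambda(U)\supset\lambda(gU)$, and $g^{-1}$ gives the reverse inclusion.

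Let $\lambda':Z^-\to Z^+$ be the dual map. By Lemma 5(d), $\lambda'\lambda(U)$ is the intersection of all $U'\Supset U$. The sets $U_{z_k}\Subset U$ converge to $U$, so $U_{z_k}=g_kU$ with $g_k\to1$. Hence
$$U\Subset g_k^{-1}U\to U,$$
and $\lambda'\lambda(U)=U$. Dually, $\lambda\lambda'$ is the identity.

We use the equivariant bijection $\lambda$ to identify $Z^+$ and $Z^-$ with one manifold $Z$. A point $z\in Z$ thus has an upper set $U(z)$ and a lower set $L(z)=\lambda(U(z))$.

*The order.* Define $z\ll w$ if $U(z)$ meets $L(w)$, or equivalently if $U(w)\Subset U(z)$. This is an open strict partial order. We have just seen that each point is a limit of points above it and of points below it. It follows that $z\preceq w$ if and only if $U(w)\subset U(z)$. It also follows that the open intervals are relatively compact and form a base of the topology.

The pairs $z\ll w$ correspond to the boxes $U(z)\cap L(w)\Subset O$. They form a connected set by (B2) and (B4). By (B2), every compact subset of $Z$ lies in an open interval.

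Let $\mathfrak g$ be the algebra of vector fields induced by $G$. The orbit maps on pairs are open, so $\mathfrak g$ spans the tangent space at every pair $z\ll w$.

*The measure.* For $U\in\mathcal U$ with tips $z_k$ as in Lemma 5(d),
$$\{x:L_x\text{ meets }U\}=\bigcup_kU_{z_k}.\tag{4}$$
This set is measurable and equals $U$ up to a null set. By (4), (2) and their duals, almost every $x\in O$ has $L_x\in Z^-$ and $U_x\in Z^+$. Define $a(x)$ and $b(x)$ by
$$L(a(x))=L_x,\qquad U(b(x))=U_x .$$
Every $L$ meeting $U_x$ contains $L_x$, so $a(x)\preceq b(x)$.

By (4), the set $\{x:z\ll a(x)\}$ is measurable and equals $U(z)\cap O$ almost everywhere. Countably many sets $\{w:z\ll w\}$ separate the points of $Z$, so $a$ is measurable. Dually, so is $b$. Taking $z=b(x)$ shows that $x\le y\iff b(x)\ll a(y)$ for almost every $y\in O$.

Let $\nu$ be the law of $(a,b)$ under the normalised measure on $O$. Then
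$$\nu\Big(\bigcap_i\langle z_i,w_i\rangle\Big)=\mu\Big(\bigcap_iU(z_i)\cap L(w_i)\Big)\Big/\mu(O).$$
These intersections form a $\pi$-system that generates the Borel sets of pairs $a\preceq b$. So (3) shows that, on compact sets, each $g$ near $1$ multiplies $\nu$ by $\chi(g)$. This completes the construction of the model.

*The converse.* In the space described in the theorem, every interval with distinct comparable endpoints consists of these endpoints and a set $\langle z',w'\rangle$. Each $]z',w'[$ lies in a larger, relatively compact interval. So compositions of flows for short times carry $\langle z',w'\rangle$ onto the corresponding set for any nearby pair, preserving the order and scaling $\nu$. Since the pairs form a connected set, all these sets are isomorphic up to scale.

The measure $\nu$ has no atoms, because the flows would turn one atom into uncountably many. Finally, any element $(a,b)$ of $\langle z,w\rangle$ has intervals of positive measure on both sides, so the dimension is finite. ∎

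## 7. Computing the dimension

*Proof of Theorem 3.* Put $n=\dim Z$ and $\tau(z,w)=\mu(U(z)\cap L(w))^{1/d}$. Since $\tau(gz,gw)=\chi(g)^{1/d}\tau(z,w)$, this function is analytic on $\{z\ll w\}$. It satisfies (1) for $z\ll m\ll w$, as one sees by passing to the limit along tips of $U(m)$.

Every pair $z\ll w$ has a *midpoint*, that is, a point $m$ with $\tau(z,m)=\tau(m,w)=\tau(z,w)/2$. To see this, approximate $U(z)\cap L(w)$ by intervals of $X$, and take approximate midpoints $x_k$ of these. Along a subsequence $U_{x_k}\to U$ and $L_{x_k}\to L$, and $L\subset\lambda(U)$ by (2). By (1), the point $m$ with $U(m)=U$ is a midpoint.

*The cone of directions.* Fix $z\ll w$ and work in a chart. For $z'\succeq z$ close to $z$, we claim that
$$|z'-z|\le C\,(\tau(z,w)-\tau(z',w)),\tag{5}$$
with $C$ locally uniform in $z$.

Let $I$ and $I'$ be the boxes of $(z,w)$ and $(z',w)$. Write $I'=\exp(\xi)I$, with $\xi$ small and in a fixed complement of the isotropy algebra of $I$. For a small fixed $\varepsilon$, choose an integer $j$ with $\varepsilon/2\le j|\xi|\le\varepsilon$. By compactness, and because $G$ acts isometrically,
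$$0<c_0\le\rho(I,\exp(j\xi)I)\le j\rho(I,I').$$
Thus $|\xi|=O(\rho(I,I'))$. Since $|z'-z|=O(|\xi|)$ and $\rho(I,I')=1-(\tau(z',w)/\tau(z,w))^d$, we get (5).

Let $C_z\subset T_zZ$ be the closed cone of limits of $t_k(z_k-z)$, where $t_k>0$ and $z\preceq z_k\to z$. Let $p$ be the differential of $-\tau(\cdot,w)$ at $z$. By (5),
$$p>0\quad\text{on }C_z\setminus\{0\}.\tag{6}$$
The spans $V_z$ of the cones $C_z$ form an invariant, hence analytic, distribution $V$. Let $V=V^1\subset V^2\subset\cdots$ be the distributions generated by iterated brackets. They have constant rank by homogeneity.

By Lemma 5(c), each point of $]z,w[$ is reached from $z$ by a monotone path. Parametrised by $-\tau(\cdot,w)$, this path is Lipschitz by (5), and it is tangent to $V$ almost everywhere. So one leaf of the involutive distribution $\bigcup_kV^k$ contains an open set. Hence $V^k=TZ$ for large $k$. Define
$$Q=\sum_{k\ge1}k\,\operatorname{rank}(V^k/V^{k-1})\ \ge n,\qquad V^0=0.$$

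*The dilation.* Let $m$ be a midpoint of $(z,w)$. Following a path of pairs, we find a composition $\delta$ of elements of $G$ near $1$ that takes $(z,w)$ to $(z,m)$. Near $z$ it preserves the order, multiplies $\tau$ by $1/2$ and multiplies $\nu$ by $2^{-d}$. Also $\tau(\delta z',m)=\tau(z',w)/2$ for $z'$ near $z$.

By (1), the function $\tau(\cdot,w)-\tau(\cdot,m)$ has a local minimum at $z$. So $\tau(\cdot,w)$ and $\tau(\cdot,m)$ have the same differential there. Consequently
$$A:=2D\delta(z)\qquad\text{satisfies}\qquad p\circ A=p .$$
The map $A$ preserves $C_z\cap\{p=1\}$, which is compact by (6) and spans $V_z$. Hence the powers $A^j$, $j\in\mathbb Z$, are bounded on $V_z$.

The space $V^k_z/V^{k-1}_z$ is an equivariant quotient of $V_z^{\otimes k}$. So the eigenvalues of $D\delta(z)$ on it have modulus $2^{-k}$. Therefore $\delta$ is a contraction near $z$, and
$$|\det D\delta(z)|=2^{-Q}.\tag{7}$$

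*Comparison with $d$.* Choose a small neighbourhood $D$ of $z$ with $\delta D\subset D$, and put $D_j=\delta^jD$. These sets shrink exponentially, and by (7) their coordinate volumes are $O(2^{-jQ})$.

Let $\nu'$ be either $\nu$ or its restriction to $\{a\ne b\}$. Both measures are multiplied by $\chi(g)$ under $g$. Integrate $\nu'(gD_j\times gD_j)$ over $g$ in a small neighbourhood of $1$, with respect to a smooth measure. For fixed $a$ the map $g\mapsto g^{-1}a$ is a submersion, so the set of $g$ with $a\in gD_j$ has measure $O(2^{-jQ})$, uniformly in $a$. Fubini's theorem gives
$$2^{-jd}\,\nu'(D\times D)\le C\,2^{-jQ}\,\nu'\{(a,b)\in D\times D:|a-b|\le\varepsilon_j\},\qquad\varepsilon_j\to0 .$$

Taking $\nu'=\nu$ yields $d\ge Q$. If $d=Q$, the other choice of $\nu'$ yields $\nu'(D\times D)=0$. Now $D$ contains an interval, and the flows carry this interval onto every other. Hence $a=b$ almost surely.

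Conversely, suppose that $\nu$ charges the diagonal. Its diagonal part is a measure on $Z$ that is rescaled by a transitive Lie algebra, so it has a smooth positive density. The map $\delta$ multiplies it by $2^{-d}$, and (7) gives $d=Q$.

Finally, by Lemma 5(d), the infimum in the definition of thinness, computed in $O$, is the normalised measure of $O^\uparrow\cap L(b(x))$. By Lemma 5(b), this equals the normalised measure of $O^\uparrow\cap L(a(x))$ exactly when $a(x)=b(x)$. ∎

## 8. Cones and low dimensions

*Proof of Theorem 4.* A bracket-generating distribution $V\ne TZ$ has rank at least $2$. In that case $Q\ge n+1\ge4$. So $d<4$ implies $Q=n$.

*The case $Q=n$.* Here $V=TZ$, and all eigenvalues of $D\delta(z)$ have modulus $1/2$. There are no resonances, so Poincaré's linearisation theorem gives analytic coordinates centred at $z$ in which $\delta=A/2$. Since $A$ generates a bounded group, $A^j\to1$ along a subsequence.

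For $\xi\in\mathfrak g$, let $c(\xi)$ be the rate at which its flow rescales $\nu$. Pull-back by $\delta$ preserves $\mathfrak g$ and $c$. Along our subsequence,
$$2^{-j}((\delta^j)^*\xi)(x)=A^{-j}\xi(2^{-j}A^jx)\to\xi(0).$$
So $\mathfrak g$ contains all constant fields, and $c$ vanishes on them. Hence $\tau(x,y)=F(y-x)$ near $0$, for a continuous function $F$ with $F(Ax/2)=F(x)/2$. Extend $F$ to $\mathbb R^n$ by this rule. It is analytic and superadditive on the open set $\mathcal C=\{F>0\}$.

By superadditivity, the sequence $2^jF(2^{-j}x)=F(A^{-j}x)$ is nonincreasing. It returns arbitrarily close to $F(x)$, so it is constant. Thus $F(x/2)=F(x)/2$. It follows that $\mathcal C$ is a convex cone and that $F$ is concave on it. By (6), the closure of $\mathcal C$ contains no line.

Suppose that $x\in\mathcal C$ and that $x/2+y$ is a midpoint of $(0,x)$. By concavity, $F(x/2+ty)$ is constant for $|t|\le1$. By analyticity it stays constant as long as $x/2+ty\in\mathcal C$. If $y\ne0$, this line reaches the boundary of $\mathcal C$, where $F$ vanishes. So $y=0$, and the only midpoint of a pair is its affine midpoint.

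The flows of $\mathfrak g$ preserve midpoints. Hence the second derivative of every $\xi\in\mathfrak g$ vanishes in all directions from $\mathcal C$, and $\xi$ is affine. The linear parts generate automorphisms of $\mathcal C$, and they span the tangent space at each of its points. So $\mathcal C$ is homogeneous. Since $X$ is isomorphic to each of its intervals of positive measure, we may restrict the model to one that lies in our chart. This proves the first assertion.

If $X$ is thin, then $\nu$ is a translation-invariant measure on the diagonal, hence Lebesgue measure. If $1<d<2$, then $n=1$ and $a<b$ almost surely. Translation invariance and scaling then force the density $(b-a)^{d-2}$, up to a constant.

*Thin spaces with $d\le4$.* The homogeneous cones of dimension at most four are products of half-lines and Lorentz cones [19]. They give the spaces listed. It remains to exclude a thin space with $Q=4>n$. In that case $n=3$ and $V$ is a contact distribution.

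By (6), the two extreme rays of $C_z$ define invariant line fields $\ell_1,\ell_2$ spanning $V$. The measure $\nu$ is a smooth volume. It determines locally, up to sign, a contact form $\alpha$ with $|\alpha\wedge d\alpha|=\nu$. The subalgebra $\ker c$ preserves $\alpha$, its Reeb field $T$, and the nondegenerate quadratic form
$$x_1+x_2+tT\longmapsto d\alpha(x_1,x_2)+t^2\qquad(x_i\in\ell_i).$$
A Killing field that vanishes at a point is determined by its derivative there. In our case this derivative annihilates $T$, preserves $\ell_1$ and $\ell_2$, and has trace zero. So $\dim\ker c\le3+1$, and $\dim\mathfrak g\le5$. But $\mathfrak g$ spans a tangent space of $Z\times Z$, of dimension $6$. This contradiction completes the proof. ∎

## 9. Examples: splines and chain records

The inequality $Q\ge\dim Z$ can be strict. Give $\mathbb R^4$ the coordinates $(t,q,u,s)$. For two points with $T=t'-t>0$, let $\mathcal E$ be the minimum of $\int_t^{t'}\ddot y^{\,2}$ over functions with $(y,\dot y)=(q,u)$ at time $t$ and $(y,\dot y)=(q',u')$ at time $t'$. The minimiser is a cubic. Declare the first point smaller than the second if
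$$S:=s'-s-\mathcal E>0 .$$
This order is preserved by shifts of $t$ and $s$, by the scalings $(\alpha t,\beta q,\beta u/\alpha,\beta^2s/\alpha^3)$ with $\alpha,\beta>0$, and by the maps
$$\Big(t,\ q+P,\ u+P',\ s+2P''u-2P'''q+\int_0^t(P'')^2\Big),$$
where $P=P(t)$ is a cubic polynomial.

These maps have constant Jacobians. Together they take any comparable pair to $(0,0,0,0)$, $(1,0,0,1)$. The intervals are bounded, and their volume is proportional to $S^2T^3$. Along chains $T$ is additive and $S$ is superadditive, and both can be halved simultaneously. With Lebesgue measure we therefore get a thin box-space of dimension $d=5$ on a four-dimensional manifold.

We close with the record problem of [10, 11]. Take an independent sample $x_1,x_2,\ldots$ from a box-space with a measurable order. A *chain record* is the first point, or a point below the latest chain record. The records are the least elements of the blocks of a partially exchangeable partition, directed by stick-breaking with the factor $W=\mu(L_{x_1})$. Gnedin's central limit theorem for their number assumes that $\log W$ has finite variance.

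In finite dimension this assumption always holds. A nearly uniform chain contains a point $z$ with $\tau(0,z)>s$ and $\tau(z,1)>1-s-\varepsilon$, and $W>s^d$ whenever $x_1\ge z$. Hence
$$\mathbb P(W\le s^d)\le1-(1-s)^d\qquad(0<s<1),$$
with equality for the interval order.

Theorem 4 determines the factor in low dimensions. For any box-space with $d<2$, the variable $W^{1/d}$ has the beta$(1,d)$ law. For a thin box-space with $d\le4$, $W$ is a product of independent variables, one for each Minkowski factor $M_k$. By Riesz's composition formula [18], the variable belonging to $M_k$ has the Mellin transform
$$\frac{\Gamma(k)\,\Gamma(ks/2+1)}{(s+1)\,\Gamma(ks/2+k)},\qquad s\ge0 .$$
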